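\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{Detecting Many Weak Edges outside a Bounded-Degree\\ Gaussian Graph from Long-Memory Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance entries of a $p$-dimensional Gaussian linear process can be estimated at the root-$n$ rate whenever its coefficients decay like $l^{-\beta}$ with $\beta>3/4$.
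We show that the power of graph tests is less robust to long memory.
We test a null graph of bounded degree, assuming that the covariance and precision matrices have bounded matrix $\ell_1$ norms.
Under short memory, $pd$ extra edges are detectable at strength of order $(nd)^{-1/2}$.
For $5/6<\beta<1$, $n^9\le p\le e^{\sqrt n}$ and $1\le d\le cn^{2\beta-1}$, we prove that the minimax threshold has exact order $\min\{n^{-1/2}d^{-1/4},\,n^{1/2-\beta}d^{-1/2}\}$.
We also find the minimax separation rate in the entrywise $\ell_q$ norm for every even $q$ and every $\beta>3/4$, with no relation imposed between $n$ and $p$.
It is the rate for independent data above $\beta_q=\frac34+\frac1{4(q-1)}$ and is polynomially worse below.
At $\beta_q$ our bounds differ by a factor $\log n$.
\end{abstract}

\section{Introduction}

A hypothesized graph can be wrong because it omits one strong edge or because it omits many weak ones.
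In the second case a test has to pool evidence across pairs of nodes.
This paper studies how much can be gained by pooling when the observations have long memory.

For independent observations the gain is well understood.
\citet{cai2013} proved that $\sqrt{p/n}$ is the minimax Frobenius separation for testing an identity covariance when $p/n$ is bounded.
If the signal is spread over $pd$ entries, each needs only size $(nd)^{-1/2}$.
\citet{he2021} studied U-statistics that estimate sums of $q$th powers of the entries.
They found that low orders suit dense alternatives and higher orders suit sparser ones.

For long-memory time series, the available theory suggests that little changes until the decay exponent $\beta$ of the linear filter reaches $3/4$.
In the corresponding range, and under a growth restriction on $\log p$, \citet{shu2019} obtained the rates of independent data for sparse covariance estimation.
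\citet{zkw2026} proved a Gaussian approximation for the largest sample covariance error.
The closest work is \citet{zzw2026}, who test a given graph by the largest local-inverse residual, a statistic adapted from \citet{le2023}.
They prove validity for $\beta>3/4$ and consistency against fixed alternatives.
They also simulate alternatives with many planted edges and observe a marked loss of power under long memory.
Their results do not say which of these alternatives a better test could detect.

We address that question under their decay and matrix-norm conditions, for null graphs of bounded degree.
There are three contributions.
\begin{enumerate}
\item We find the {\bf detection threshold for $pd$ weak edges} when $5/6<\beta<1$, $n^9\le p\le e^{\sqrt n}$ and $1\le d\le cn^{2\beta-1}$.
Until $d$ reaches $n^{4-4\beta}$, the threshold is $n^{-1/2}d^{-1/4}$, and it is attained by a sum of fourth powers.
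The lower bound uses delay lines, which leave the graph unchanged but conceal the sum of squares of the edges.
\item We find the {\bf minimax $\ell_q$ separation rate} for every even $q$, up to a logarithm at one critical exponent $\beta_q$.
The exponents $\beta_2=1$, $\beta_4=5/6$, $\beta_6=4/5,\ldots$ decrease to $3/4$.
For $3/4<\beta<1$, the Frobenius rate tends to zero if and only if $p=o(n^{2\beta-1})$.
\item We give an {\bf explicit statistic} that attains these rates.
Its rejection threshold depends on the constants of the model class.
\end{enumerate}

Section~\ref{sec:method} sets up the problem and defines the statistic.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:numbers} evaluates the rates at some values of $\beta$.
All proofs are in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

We observe $X_1,\ldots,X_n$ from the process $X_t=\sum_{l\ge0}A_l\epsilon_{t-l}\in\R^p$.
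The innovations are independent standard Gaussian vectors of any finite dimension.
Write $\Gamma_k=\E[X_{t+k}X_t^\top]$, $\Sigma=\Gamma_0$ and $\Omega=\Sigma^{-1}$.
The graph $E$ is the off-diagonal support of $\Omega$.
For a matrix, $|\cdot|_q$ is the entrywise $\ell_q$ norm and $\|\cdot\|_1$ is the largest absolute column sum.
Fix $\beta>3/4$ and $M\ge2$, and let $\mathcal P$ be the class of processes that satisfy the following condition.

\begin{condition}\label{cond:process}
$\max_j|(A_l)_{j\cdot}|_2\le M(1\vee l)^{-\beta}$ for all $l\ge0$, and $\|\Sigma\|_1\vee\|\Omega\|_1\le M$.
\end{condition}

This combines Conditions 1 and 2 of \citet{zzw2026}.
Long memory is allowed when $\beta\le1$.
Given an undirected graph $E_0$, let $S_j$ consist of $j$ and its neighbors, and let $\mathcal J_0=\{(i,j):i\notin S_j\}$.
The next condition is in force throughout.

\begin{condition}\label{cond:graph}
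$\max_j|S_j|\le s_0$ for a fixed integer $s_0$, and $p\ge2s_0$.
\end{condition}

\subsection{Detection Thresholds}

We test $H_0:E\subseteq E_0$; Remark~\ref{rem:exact} treats the null $E=E_0$.
Fix $\alpha\in(0,1)$.
Call a class $\mathcal A\subseteq\mathcal P$ \emph{detectable} if some test satisfies
\[
\sup_{\P\in\mathcal P:\,E\subseteq E_0}\P(\text{reject})+\sup_{\P\in\mathcal A}\P(\text{accept})\le\alpha .
\]
Let $\mathcal A(d,\kappa)$ contain the processes in $\mathcal P$ that have at least $pd$ edges outside $E_0$ with $|\Omega_{ij}|\ge\kappa$.
Measuring strength by partial correlation would change $\kappa$ by at most a factor $M$.
With $D_q=(\sum_{(i,j)\in\mathcal J_0}|\Omega_{ij}|^q)^{1/q}$, define
\[
\kappa^*(d)=\inf\{\kappa:\mathcal A(d,\kappa)\text{ is detectable}\},\qquad
\rho_q^*=\inf\{\rho:\{\P\in\mathcal P:D_q\ge\rho\}\text{ is detectable}\}.
\]
The rates are expressed through
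\[
\theta=(2\beta-1)\wedge1,\qquad \gamma=1-\frac1{2\theta},\qquad K=p\wedge n^\theta,\qquad
r_q=\frac{p^{1/q}}{\sqrt n}\,K^{(1/q-\gamma)_+}.
\]
For $q\ge2$, the exponent $1/q-\gamma$ is positive exactly when $\beta<\beta_q=\frac34+\frac1{4(q-1)}$.
Put $\bar r_q=r_q$ if $\beta\ne\beta_q$, and $\bar r_q=r_q\log n$ if $\beta=\beta_q$.
Constants, including those implicit in $\asymp$, depend only on $\beta,M,s_0,\alpha$ and $q$.

\subsection{Shift-centered Statistic}

Let $B_j$ be the matrix with columns $e_i$, $i\in S_j$.
For a $p\times p$ matrix $V$, put
\[
w_j(V)=B_j\operatorname{adj}(B_j^\top VB_j)B_j^\top e_j ,
\]
where the adjugate of a $1\times1$ matrix is $1$.
This is the local inverse of \citet{le2023} multiplied by a determinant, which makes it a polynomial in $V$.
Define $R_{ij}=e_i^\top\Sigma w_j(\Sigma)$ on $\mathcal J_0$, and $R_{ij}=0$ elsewhere.
Up to sign, these are the minors of $\Sigma$ that encode conditional independence \citep{drton2008}.

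Let $q$ be even and $n\ge4q+4$.
Set $N=\lfloor n/(4q+4)\rfloor$, $H=(2q+2)N$ and $I_a=\{2aN+1,\ldots,(2a+1)N\}$ for $0\le a\le q$.
The $2q+2$ blocks $I_a$ and $I_a+H$ lie in $\{1,\ldots,n\}$ and are more than $N$ apart.
For $g,h\in\{0,1\}$, let
\[
\hat\Sigma_a^{gh}=\frac1N\sum_{t\in I_a}X_{t+gH}X_{t+hH}^\top,\qquad \hat w_j^h=w_j(\hat\Sigma_0^{hh}).
\]
Our statistic is
\begin{equation}\label{eq:U}
\hat U_q=\frac12\sum_{g,h\in\{0,1\}}(-1)^{g+h}\sum_{(i,j)\in\mathcal J_0}\ \prod_{a=1}^q e_i^\top\hat\Sigma_a^{gh}\hat w_j^h .
\end{equation}
The test rejects when $\hat U_q>L\bar r_q^{\,q}$, for a large constant $L$.

The terms with $g=h$ estimate $|R|_q^q$ in the manner of \citet{he2021}, with time indices kept apart as in \citet{wang2020}.
Dependence between the blocks leaves a bias that can grow like $p^2$.
By stationarity, the terms with $g\ne h$ cancel its main part exactly.

\section{Theoretical Guarantee and Lower Bounds}\label{sec:theory}

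\subsection{Accuracy of the Statistic}

All of our upper bounds follow from one moment inequality.

\begin{proposition}\label{prop:upper}
Let $q\ge2$ be even and $n\ge4q+4$.
For every process in $\mathcal P$,
\[
\big\|\hat U_q-|R|_q^q\big\|_{L^2}\le C_1\bar r_q\,(|R|_q+\bar r_q)^{q-1}.
\]
Moreover, $|R|_q\ge M^{-s_0-1}D_q$, and $R=0$ under $H_0$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{Separation in $\ell_q$}

Condition~\ref{cond:process} allows a group of $b$ coordinates to share a factor that has a fixed share of the variance in one direction and stays correlated for $b^{1/\theta}$ time steps.
There are in effect only $n/b^{1/\theta}$ observations of this factor.
A weak correlation between two such factors creates $b^2$ edges at once.

\begin{proposition}\label{prop:factor}
Let $3/4<\beta\le1$, and let $b$ be an integer with $1\le b\le\frac{p}{2s_0}\wedge n^\theta$.
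Then $\mathcal A\big(\frac b{4s_0},\,cn^{-1/2}b^{-\gamma}\big)$ is not detectable, where $c=(1-\alpha)/34$.
For $b=1$ this holds for all $\beta>3/4$.
\end{proposition}

The proof, in Appendix~\ref{app:factor}, uses a single null process.
The bound therefore holds even if the null law is completely known.

\begin{theorem}\label{thm:lq}
Let $\beta>3/4$, let $q\ge2$ be even, and let $n\ge4q+4$.
Then $cr_q\le\rho_q^*\le C\bar r_q$.
In particular,
\[
\rho_q^*\asymp\frac{p^{1/q}}{\sqrt n}\times
\begin{cases}
1,&\beta>\beta_q,\\[2pt]
(p\wedge n^{2\beta-1})^{\frac1q-\frac{4\beta-3}{4\beta-2}},&\beta<\beta_q.
\end{cases}
\]
\end{theorem}

For $q=2$ and $3/4<\beta<1$, this reads $(\rho_2^*)^2\asymp\min\{p^{1/(2\beta-1)}/n,\ p/n^{2\beta-1}\}$.

\subsection{Many Weak Edges}

Slow factors are not the only obstruction.
A delay line $(\epsilon_t,\epsilon_{t-1},\ldots,\epsilon_{t-\ell+1})$ has identity covariance, so it creates no edges.
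Its autocovariance at lag $k$ has squared Frobenius norm $\ell-|k|$.
Lengthening a line from $n$ to $2n$ thus raises this norm by the same amount at every observable lag.
We arrange for the lines to contribute only at nonzero lags, and let the planted edges supply the same increase at lag zero.
An increase that is constant across lags can be imitated by small random autocorrelations in independent coordinates.
The edges then first become visible at the fourth moment.

\begin{proposition}\label{prop:delay}
Let $3/4<\beta\le1$.
There are constants $c>0$ and $n_0$ such that, if $n\ge n_0$, $n^9\le p\le e^{\sqrt n}$ and $b$ is an integer with $1\le b\le n^\theta$, then
\[
\mathcal A\Big(\frac b{4s_0},\ c\min\{n^{-1/2}b^{-1/4},\,n^{-\theta/2}b^{-1/2}\}\Big)
\]
is not detectable.
\end{proposition}

The proof is in Appendix~\ref{app:delay}.

\begin{theorem}\label{thm:edges}
Let $5/6<\beta<1$, let $n$ be sufficiently large, and let $n^9\le p\le e^{\sqrt n}$.
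Uniformly over $1\le d\le n^{2\beta-1}/(10s_0^2)$,
\[
\kappa^*(d)\asymp\min\big\{n^{-1/2}d^{-1/4},\ n^{1/2-\beta}d^{-1/2}\big\}.
\]
The rate is attained by rejecting when $\hat U_2$ or $\hat U_4$ exceeds its threshold.
\end{theorem}

\subsection{Theoretical Extensions}

The following bounds need no relation between $n$ and $p$, and they cover stronger memory.

\begin{corollary}\label{cor:edges}
Let $q\ge2$ be even, $n\ge4q+4$ and $1\le d\le K/(10s_0^2)$.
\begin{enumerate}
\item If $3/4<\beta\le1$, then $\kappa^*(d)\ge cn^{-1/2}d^{-(4\beta-3)/(4\beta-2)}$.
\item If $\beta=\beta_q$, this lower bound is sharp up to a factor $C\log n$.
\item If $\beta>\beta_q$, then $\kappa^*(d)\le Cn^{-1/2}d^{-1/q}$.
In particular, $\kappa^*(d)\le C(nd)^{-1/2}$ for $\beta>1$.
\end{enumerate}
\end{corollary}

The exponent of $d$ in the first part tends to zero as $\beta\downarrow3/4$.
Near this boundary, every test needs the individual edges to have nearly the root-$n$ size on which entrywise inference operates.
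Theorems~\ref{thm:lq} and~\ref{thm:edges} and the corollary are proved in Appendix~\ref{app:main}.

\begin{remark}\label{rem:exact}
The lower bounds also hold if the type I error is controlled only on $E=E_0$, the null of \citet{zzw2026}.
Our null processes have diagonal $\Sigma$, a nonsingular law for the sample, and satisfy Condition~\ref{cond:process} with a constant less than $2$.
Multiply $X_t$ by $(\Omega+\delta J)^{-1/2}\Omega^{1/2}$, where $J$ is the adjacency matrix of $E_0$.
For small $\delta>0$, this gives a process in $\mathcal P$ with graph $E_0$.
Its sample converges in total variation to the original one as $\delta\to0$.
\end{remark}

\section{Quantitative Illustration}\label{sec:numbers}

Table~\ref{tab:rates} evaluates the rates at the four exponents above $3/4$ that \citet{zzw2026} use in simulations.
These are worst-case orders.
They are not predictions for those simulations, whose dimensions are far below $n^9$.

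\begin{table}[ht]
\centering
\caption{Rates for large $n$, $n^9\le p\le e^{\sqrt n}$ and $1\le d\le n^\theta/(10s_0^2)$.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
$\beta$ & Frobenius separation $\rho_2^*$ & Edge strength $\kappa^*(d)$\\
\midrule
$2$ & $p^{1/2}n^{-1/2}$ & at most $n^{-1/2}d^{-1/2}$\\
$0.9$ & $p^{1/2}n^{-2/5}$ & $\min\{n^{-1/2}d^{-1/4},\,n^{-2/5}d^{-1/2}\}$\\
$0.85$ & $p^{1/2}n^{-7/20}$ & $\min\{n^{-1/2}d^{-1/4},\,n^{-7/20}d^{-1/2}\}$\\
$0.8$ & $p^{1/2}n^{-3/10}$ & $n^{-1/2}d^{-1/6}$, up to $\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remark}

For null graphs of bounded degree, long memory has a polynomial cost in testing throughout $3/4<\beta<1$, although each covariance entry remains estimable at the root-$n$ rate.
Several questions are not settled here.
We have not tried to optimize the requirement $p\ge n^9$, and we do not know the exact order of $\kappa^*(d)$ for all $d$ in lower dimensions.
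For $\beta<5/6$ outside the sequence $\beta_6,\beta_8,\ldots$, our bounds on $\kappa^*(d)$ leave a polynomial gap at intermediate $d$.
We have not studied growing null degrees or a data-driven critical value for $\hat U_q$.

\begin{thebibliography}{99}
\bibitem[Bally and Caramellino(2014)]{bally2014}
V. Bally and L. Caramellino. On the distances between probability density functions. \emph{Electron. J. Probab.} 19, 2014.
\bibitem[Bubeck et~al.(2016)]{bubeck2016}
S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.
\bibitem[Cai and Ma(2013)]{cai2013}
T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2013.
\bibitem[Drton et~al.(2008)]{drton2008}
M. Drton, H. Massam and I. Olkin. Moments of minors of Wishart matrices. \emph{Ann. Statist.} 36, 2008.
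\bibitem[Elimelech and Huleihel(2023)]{elimelech2023}
D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. arXiv:2302.03380, 2023.
\bibitem[Gross(1975)]{gross1975}
L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem[He et~al.(2021)]{he2021}
Y. He, G. Xu, C. Wu and W. Pan. Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49, 2021.
\bibitem[Janson(1997)]{janson1997}
S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Jiang and Li(2015)]{jiang2015}
T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 2015.
\bibitem[K and Nazer(2022)]{nazer2022}
Zeynep K and B. Nazer. Detecting correlated Gaussian databases. arXiv:2206.12011, 2022.
\bibitem[Le et~al.(2023)]{le2023}
T.-M. Le, P.-S. Zhong and C. Leng. Universally consistent tests for the graph of a Gaussian graphical model. Preprint, 2023.
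\bibitem[Nourdin et~al.(2014)]{nourdin2014}
I. Nourdin, G. Peccati and Y. Swan. Entropy and the fourth moment phenomenon. \emph{J. Funct. Anal.} 266, 2014.
\bibitem[Shu and Nan(2019)]{shu2019}
H. Shu and B. Nan. Estimation of large covariance and precision matrices from temporally dependent observations. \emph{Ann. Statist.} 47, 2019.
\bibitem[Wang and Shao(2020)]{wang2020}
R. Wang and X. Shao. Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2020.
\bibitem[Wu et~al.(2020)]{wu2020}
Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097, 2020.
\bibitem[Zhai, Kolar and Wu(2026)]{zkw2026}
P. S. Zhai, M. Kolar and W. B. Wu. Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219, 2026.
\bibitem[Zhai, Zhong and Wu(2026)]{zzw2026}
P. S. Zhai, P.-S. Zhong and W. B. Wu. High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565, 2026.
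\end{thebibliography}

\appendix

\section{Notation and Gaussian Facts}

We write $\langle A,B\rangle=\tr(A^\top B)$, $\|\cdot\|_\op$ for the spectral norm, and TV for total variation distance.
A white noise is a sequence of independent standard Gaussian variables or vectors.
Symbols introduced in a proof are local to it.

We use the following facts about centered jointly Gaussian variables \citep[Chapters 3--5]{janson1997}.
\begin{enumerate}
\item[(G1)] For polynomials of bounded degree, the $L^m$ norm is at most a constant times the $L^2$ norm.
The constant depends only on $m$ and the degree.
\item[(G2)] A product expands into Wick products as
$\prod_\ell Y_\ell=\sum_\pi\prod_{\{\ell,\ell'\}\in\pi}\E[Y_\ell Y_{\ell'}]\ \wick{\prod_{\ell\text{ unpaired}}Y_\ell}$,
where $\pi$ runs over all partial pairings.
\item[(G3)] For real coefficients $c_\iota$,
\[
\E\Big(\sum_\iota c_\iota\,\wick{Y_{\iota1}\cdots Y_{\iota y}}\Big)^2\le y!\sum_{\iota,\iota'}c_\iota c_{\iota'}\prod_{\ell=1}^y\E[Y_{\iota\ell}Y_{\iota'\ell}].
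\]
Indeed, the right side is $y!$ times the squared norm of $\sum_\iota c_\iota Y_{\iota1}\otimes\cdots\otimes Y_{\iota y}$, and the left side is the same for its symmetrization.
\item[(G4)] A standard bivariate normal law with correlation $\varrho$ has density $\sum_{j\ge0}\varrho^j\mathsf H_j(x)\mathsf H_j(y)$ relative to the product of its marginals.
Here $\mathsf H_j$ are the orthonormal Hermite polynomials.
\end{enumerate}

\section{Proof for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For $\beta\ne1$, let $v=n^{-\theta}$ and $\lambda_k=v\vee(1+|k|)^{-((2\beta-1)\wedge\beta)}$.
For $\beta=1$, let $v=n^{-1}\log^2n$ and $\lambda_k=v\vee\frac{\log(e+|k|)}{1+|k|}$.
Since $N\ge n/(8q+8)$, in all cases
\begin{equation}\label{eq:lambda}
v\le\lambda_k\le1,\qquad \sum_{|k|\le n}\lambda_k\le Cnv,\qquad \sum_{|k|\le n}\lambda_k^2\le C,\qquad \lambda_k\le Cv\ \text{ for }|k|\ge N.
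\end{equation}
Define
\[
Q_k=p(p\wedge\lambda_k^{-1}),\qquad Q=p(p\wedge v^{-1}),\qquad
\rho^2=\frac1n\sum_{|k|\le n}\lambda_k^2Q_k^{2/q},\qquad \Lambda=|R|_q+\rho .
\]
Note that $Q_k\le Q$.

\begin{lemma}\label{lem:envelope}
For $0\le x\le1/2$, we have $|\Gamma_k|_{1/x}\le C\lambda_kQ_k^x$.
Also,
\[
\max\{vQ^{1/q},\,p^{1/q}n^{-1/2}\}\le\rho\le C\bar r_q.
\]
\end{lemma}

\begin{proof}
As $\Gamma_{-k}=\Gamma_k^\top$, take $k\ge0$.
First, $|\Gamma_k|_\infty\le M^2\sum_l(1\vee l)^{-\beta}(1\vee(l+k))^{-\beta}\le C\lambda_k$.
Next, $\Gamma_k=\E[YX_0^\top]$ with $Y=\sum_{l\ge k}A_l\epsilon_{k-l}$.
For a unit vector $u$,
\[
(e_i^\top\Gamma_ku)^2\le\var(Y_i)\,u^\top\Sigma u\le C(1+k)^{1-2\beta}\le C\lambda_k.
\]
Hence $|\Gamma_k|_2^2\le C(p^2\lambda_k^2\wedge p\lambda_k)=C\lambda_k^2Q_k$.
Interpolation between $\ell_2$ and $\ell_\infty$ proves the first claim.

The function $\lambda\mapsto\lambda(p\wedge\lambda^{-1})^{1/q}$ is increasing, so every summand in $\rho^2$ is at least $v^2Q^{2/q}$.
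The summand with $k=0$ equals $p^{2/q}$.
This gives the lower bounds on $\rho$.

If $\beta<1$, then $\rho^2\le Cp^{2/q}n^{-1}\sum_{k=1}^nk^{-2\theta}(p\wedge k^\theta)^{2/q}$.
For $k\le K^{1/\theta}$ the summand is $k^{-1+2\theta(1/q-\gamma)}$.
These terms add up to $O(K^{2(1/q-\gamma)_+})$, or to $O(\log n)$ if $\beta=\beta_q$.
The other terms add up to at most $K^{2/q}\sum_{k>K^{1/\theta}}k^{-2\theta}\le CK^{2/q-2\gamma}$.
If $\beta\ge1$, use $\rho^2\le p^{2/q}n^{-1}\sum_{|k|\le n}\lambda_k^{2-2/q}$.
This sum is bounded unless $(\beta,q)=(1,2)$, when it is $O(\log^2n)$.
\end{proof}

\begin{lemma}\label{lem:residual}
We have $|R|_q\ge M^{-s_0-1}D_q$, and $R=0$ under $H_0$.
For $1/q\le x\le1$, we have $|R|_{1/x}\le C\Lambda Q^{x-1/q}$.
\end{lemma}

\begin{proof}
The eigenvalues of $B_j^\top\Sigma B_j$ lie in $[1/M,M]$, so its determinant $\delta_j$ is at least $M^{-s_0}$.
By definition, $\Sigma w_j(\Sigma)=\delta_je_j+Re_j$.
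Therefore $w_j(\Sigma)-\delta_j\Omega e_j=\Omega Re_j$.
Outside $S_j$ the left side equals $-\delta_j\Omega e_j$.
The symmetric matrix $\Omega$ has norm at most $M$ on $\ell_q$, which gives the first claim.
Under $H_0$, both $w_j(\Sigma)$ and $\delta_j\Omega e_j$ are supported on $S_j$ and solve $B_j^\top\Sigma w=\delta_jB_j^\top e_j$.
They are therefore equal, and $R=0$.

The vectors $w_j(\Sigma)$ have bounded $\ell_1$ norm, so $|R|_1\le Cp$.
If $Q=p/v$, this gives $|R|_1\le CvQ\le C\rho Q^{1-1/q}$.
If $Q=p^2$, H\"older's inequality gives $|R|_1\le|R|_qQ^{1-1/q}$.
The last claim thus holds at $x=1$ and at $x=1/q$, and interpolation covers the rest.
\end{proof}

It remains to show that $\|\hat U_q-|R|_q^q\|_{L^2}\le C\rho\Lambda^{q-1}$.

\paragraph{Step 1: separating the signal.}
Put $Z_{a,ij}^{gh}=e_i^\top(\hat\Sigma_a^{gh}-\one{g=h}\Sigma)\hat w_j^h$.
On $\mathcal J_0$,
\[
e_i^\top\hat\Sigma_a^{hh}\hat w_j^h=R_{ij}+Z_{a,ij}^{hh}+e_i^\top\Sigma\{\hat w_j^h-w_j(\Sigma)\}.
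\]
By Isserlis' formula, \eqref{eq:lambda} and (G1), the entries of $\hat\Sigma_a^{hh}-\Sigma$ are $O(n^{-1/2})$ in every fixed $L^m$.
The same then holds for $Z_{a,ij}^{hh}$ and for the entries of $\hat w_j^h-w_j(\Sigma)$.
The last term of the display has $L^{2q}$ norm at most $C\bar\sigma_{ij}n^{-1/2}$, where $\bar\sigma_{ij}=\sum_{l\in S_j}|\Sigma_{il}|$.
Here $|\bar\sigma|_\infty\le M$ and $|\bar\sigma|_1\le s_0Mp$.
Deleting that term from all factors changes $\hat U_q$, in $L^2$, by at most
\[
C\sum_{i,j}\frac{\bar\sigma_{ij}}{\sqrt n}\big(|R_{ij}|^{q-1}+n^{-(q-1)/2}\big)
\le C\Big(\frac{p^{1/q}}{\sqrt n}|R|_q^{q-1}+pn^{-q/2}\Big)\le C\rho\Lambda^{q-1}.
\]
What remains is $|R|_q^q$ plus one half of each of the terms
\begin{align}
&\sum_{\mathcal J_0}R_{ij}^u\prod_{a\in\mathcal K}Z_{a,ij}^{hh},
&&h\in\{0,1\},\quad \emptyset\ne\mathcal K\subsetneq\{1,\ldots,q\},\quad u=q-|\mathcal K|,\label{eq:mixed}\\
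&\sum_{g,h}(-1)^{g+h}\sum_{\mathcal J_0}\prod_{a\in\mathcal K}Z_{a,ij}^{gh},
&&\mathcal K=\{1,\ldots,q\},\quad u=0.\label{eq:pure}
\end{align}

\paragraph{Step 2: expansion and cancellation.}
Split the sum over $j$ according to $|S_j|$, and list each $S_j$ with $j$ first.
The map that sends $j$ to a given position in this list is at most $s_0$-to-one, because $E_0$ is undirected.
Expanding the cofactors writes $\prod_{a\in\mathcal K}Z_{a,ij}^{gh}$ as a signed sum of boundedly many averages of
\begin{equation}\label{eq:monomial}
\prod_{a\in\mathcal K}\Big(X_{t_a+gH,\,i}\,X_{t_a+hH,\,f_a(j)}-\one{g=h}\Sigma_{i,f_a(j)}\Big)
\prod_{\nu}X_{t'_\nu+hH,\,f'_\nu(j)}\,X_{t'_\nu+hH,\,f''_\nu(j)}.
\end{equation}
The averages are over independent uniform times $t_a\in I_a$ and $t'_\nu\in I_0$.
The $f$'s are maps of the kind just described.
Neither they nor the signs depend on $g,h$.

Call the Gaussian variables in \eqref{eq:monomial} \emph{legs}.
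Those in the first product are \emph{main} legs.
Those with coordinate $i$ are \emph{left} legs, and all others are \emph{right} legs.
Apply (G2).
When $g=h$, inclusion--exclusion shows that subtracting $\Sigma$ removes exactly the pairings that join the two main legs of some $a$.
Thus, for all $g,h$, every remaining pair that contains a main leg joins two different blocks and has lag greater than $N$.

For a pairing $\pi$, let $e$ be its number of left--right pairs.
Let $y_1$ and $y_2$ be the numbers of unpaired left and right legs.
Consider \eqref{eq:pure}.
If $e+y_1=0$, then $\pi$ occurs for all $(g,h)$, and by stationarity its term does not depend on $g$.
It cancels in the signed sum.
If $e+y_2=0$, its term does not depend on $h$ and also cancels.
The numbers of left and right legs are both even, so every surviving pairing satisfies
\begin{equation}\label{eq:survive}
e+y_1\ge2\quad\text{and}\quad e+y_2\ge2\qquad\text{when }u=0 .
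\end{equation}

\paragraph{Step 3: bounding one term.}
Fix $g,h$, a pattern \eqref{eq:monomial} and a surviving pairing.
Let $T$ be its contribution to \eqref{eq:mixed} or \eqref{eq:pure}.
By (G3), $\E T^2$ is at most a constant times an average over two copies of the times of a sum over $(i,j,\tilde\imath,\tilde\jmath)$.
Take absolute values and drop the restriction to $\mathcal J_0$.
The summand is a product of factors on the sides of a square:
\begin{itemize}
\item each of the sides $ij$ and $\tilde\imath\tilde\jmath$ has $u$ copies of $R$ and $e$ covariances;
\item the side $i\tilde\imath$ has $y_1$ covariances and the side $j\tilde\jmath$ has $y_2$, each between an unpaired leg and its copy;
\item the other covariances depend on one index only, and we call them loops.
\end{itemize}
Let $z$ be the number of $a\in\mathcal K$ whose two main legs are both unpaired.
Call the two resulting factors, one on $i\tilde\imath$ and one on $j\tilde\jmath$, a \emph{twin}.
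Then $z\le y_1\wedge y_2$ and $z\le q-u$.

We give each factor a weight.
Copies of $R$ get weights in $[1/q,1]$, factors in twins get weights in $[1/q,1/2]$, loops get $0$, and all others get weights in $[0,1/2]$.
We require total weight $\eta$ on each of $ij$ and $\tilde\imath\tilde\jmath$, and $1-\eta$ on each of $i\tilde\imath$ and $j\tilde\jmath$.
This is possible if
\[
u/q\le\eta\le u+e/2,\qquad z/q\le1-\eta\le(y_1\wedge y_2)/2 .
\]
For $u\ge1$, take $\eta=1-z/q$.
For $u=0$, take $\eta=\min\{e/2,\,1-z/q\}$ and use \eqref{eq:survive}.

H\"older's inequality gives
\[
\sum|F_{ij}\tilde F_{\tilde\imath\tilde\jmath}G_{i\tilde\imath}G'_{j\tilde\jmath}|\le|F|_{1/\eta}|\tilde F|_{1/\eta}|G|_{1/(1-\eta)}|G'|_{1/(1-\eta)}.
\]
Apply it again within each side.
The sum is then bounded by the product of the $\ell_{1/x}$ norms of the factors, where $x$ is the weight of the factor.
The maps $f$ increase these norms by at most a factor $s_0$.
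Lemmas~\ref{lem:envelope} and~\ref{lem:residual} and \eqref{eq:lambda} give the following bounds, up to constants.
\begin{enumerate}
\item A copy of $R$ contributes $\Lambda Q^{x-1/q}$.
\item A twin with weights $x,x'$ has the common lag $k=t_a-\tilde t_a$.
It contributes $\lambda_k^2Q_k^{2/q}Q^{x+x'-2/q}$, whose average is at most $C\rho^2Q^{x+x'-2/q}$.
\item An unpaired main leg outside a twin contributes $\lambda_{t_a-\tilde t_a}Q^x$, whose average is at most $CvQ^x$.
\item A pair that contains a main leg contributes $vQ^x$ at all times.
\item Any other factor contributes $Q^x$ at all times.
\end{enumerate}
Each $(t_a,\tilde t_a)$ occurs in at most one of these bounds, so the average factorizes.
The two copies contain $4(q-u-z)$ main legs outside twins, and each factor uses at most two of them.
Hence at least $2(q-u-z)$ factors are of type 3 or 4.
The total weight is $2$ and $v\le1$, so
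\[
\E T^2\le C\Lambda^{2u}\rho^{2z}v^{2(q-u-z)}Q^{2-2(u+z)/q}
=C\Lambda^{2u}\rho^{2z}(vQ^{1/q})^{2(q-u-z)}\le C\Lambda^{2u}\rho^{2(q-u)}.
\]
Since $u\le q-1$, this is at most $C\rho^2\Lambda^{2q-2}$.
There are boundedly many terms $T$, and the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:factor}}\label{app:factor}

\paragraph{Construction.}
A greedy choice gives a set of at least $p/s_0$ nodes that spans no edge of $E_0$.
Inside it choose disjoint groups $G_1,\ldots,G_{2m}$ of size $b$, with $m\ge p/(4s_0b)$.
Put
\[
\varepsilon=\frac{1-\alpha}2,\qquad \tau=\lceil b^{1/\theta}\rceil\le n,\qquad w=\frac{\tau^{-\theta}}8,\qquad \delta=\varepsilon\sqrt{\tau/n}.
\]
For scalar white noises $\zeta^a,\xi^a$, $1\le a\le2m$, define
\[
y_t^a=\zeta_t^a+\frac1\tau\sum_{l=0}^{\tau-1}\xi_{t-l}^a,\qquad
F_t^a=\frac1{\sqrt\tau}\sum_{l=0}^{\tau-1}y_{t-l}^a,\qquad
X_t=\sqrt w\sum_{a=1}^{2m}F_t^a\mathbf 1_{G_a}+W_t .
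\]
Here $\var(F_t^a)=1+\nu$, where $\nu=(2\tau^2+1)/(3\tau^2)\in[2/3,1]$ is the contribution of $\xi^a$.
The $W_t$ are independent Gaussian vectors with covariance $I-w(1+\nu)\sum_a\mathbf 1_{G_a}\mathbf 1_{G_a}^\top$.
This matrix is positive definite because $wb\le1/8$.
Under $\P_0$ all noises are independent.
For a permutation $\pi$ of $\{1,\ldots,m\}$, the law $\P_\pi$ differs only in that $\xi_t^a$ and $\xi_t^{m+\pi(a)}$ have correlation $\delta$, for all $t$ and $a\le m$.

Under each law, the rows of $A_0$ have norm at most $1$.
For $1\le l\le2\tau-2$, the rows of $A_l$ have squared norm at most $2w/\tau=\tau^{-2\beta}/4\le l^{-2\beta}$.
All later coefficients vanish.
If $b=1$, the observations are independent and the decay condition holds for every $\beta$.

Under $\P_0$ we have $\Sigma=I$.
Under $\P_\pi$, the matrix $\Sigma-I$ equals $\kappa=\delta\nu w$ between matched groups and is zero elsewhere.
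As $\kappa b\le1/8$, both $\|\Sigma\|_1$ and $\|\Omega\|_1$ are at most $8/7$.
Inverting on the span of two matched indicator vectors gives $\Omega_{ij}=-\kappa/(1-\kappa^2b^2)$ between the two groups.
There are $mb^2\ge pb/(4s_0)$ such edges.
Since $\tau\le2b^{1/\theta}$,
\[
\kappa\ge\frac{\varepsilon}{12}n^{-1/2}\tau^{1/2-\theta}\ge\frac{\varepsilon}{17}n^{-1/2}b^{-\gamma}.
\]

\paragraph{Indistinguishability.}
We use the cycle calculation developed for unlabeled graphs and databases \citep{wu2020,nazer2022,elimelech2023}.
The sample is a fixed function of $W$ and the vectors $Y_a=(y_t^a)_{2-\tau\le t\le n}$, so it suffices to compare the laws of these vectors.
Each has covariance $I+V$, where $V\succeq0$ and $\tr V\le2n/\tau$.
Matched vectors have cross-covariance $\delta V$.
If $\mu_i$ are the eigenvalues of $V$, the canonical correlations are $\varrho_i=\delta\mu_i/(1+\mu_i)$, and
\[
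\chi:=\sum_i\varrho_i^2\le\delta^2\tr V/4\le\varepsilon^2/2 .
\]
By (G4), the likelihood ratio of one matched pair is the kernel of a symmetric operator with eigenvalues $\prod_i\varrho_i^{j_i}$, $j_i\ge0$.
Let $L_\pi$ be the likelihood ratio of all the $Y_a$.
In $\E_0[L_\pi L_{\pi'}]$, a cycle of length $\ell$ in $\pi^{-1}\pi'$ contributes the trace of the $2\ell$th power of this operator, namely
\[
t_\ell=\prod_i(1-\varrho_i^{2\ell})^{-1}\le(1-\chi^\ell)^{-1}\le1+2\chi^\ell .
\]
Let $\bar L$ be the average of $L_\pi$.
By the cycle index formula, $\E_0\bar L^2$ is the coefficient of $x^m$ in
\[
\exp\Big(\sum_{\ell\ge1}\frac{t_\ell x^\ell}\ell\Big)=\frac1{1-x}\exp\Big(\sum_{\ell\ge1}\frac{(t_\ell-1)x^\ell}\ell\Big).
\]
The last exponential has nonnegative coefficients.
Thus $\E_0\bar L^2\le\exp(2\sum_\ell\chi^\ell/\ell)=(1-\chi)^{-2}\le1+6\chi$.
The mixture is within $\frac12\sqrt{6\chi}\le\varepsilon$ of $\P_0$ in TV.
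Every test therefore has total error at least $1-\varepsilon>\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

Fix $0<\varepsilon\le1/8$, to be chosen at the end.
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $p$, $b$ and $E_0$.
Inside a set that spans no edge of $E_0$, choose two disjoint sets of $m\ge p/(4s_0)$ nodes, where $b$ divides $m$.
Call them sides 1 and 2.
All other coordinates are independent white noises.
Put
\[
\kappa=\varepsilon\min\{n^{-1/2}b^{-1/4},\,n^{-\theta/2}b^{-1/2}\},\qquad \sigma^2=b\kappa^2,\qquad r=\lceil m\sigma^2/n\rceil .
\]
Then
\begin{equation}\label{eq:sizes}
b\kappa\le\varepsilon,\qquad n\kappa^2\le\varepsilon^2,\qquad bn^2\kappa^4\le\varepsilon^4,\qquad \varepsilon^2/n\le\sigma^2\le\varepsilon^2n^{-\theta}.
\end{equation}
For large $n$ we also have $\sqrt m\le r\le2\varepsilon^2mn^{-2\beta}$ and $3rn\le m$.

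Define a sparse random $m\times m$ matrix $S$ as follows.
Divide the columns into $b$ classes of equal size.
Each row independently picks one uniform column in every class and puts $\pm\kappa$ there, with independent fair signs.
Its other entries are zero.
The first lemma replaces $S$ by a rotation invariant matrix.

\begin{lemma}\label{lem:dense}
Let $Z,Z'$ be $m\times n$ standard Gaussian matrices, with $Z,Z',S$ independent.
If $S$ is replaced by a matrix of independent $N(0,\sigma^2/m)$ entries, the law of $(Z,\,SZ+\sqrt{1-\sigma^2}Z')$ changes by at most $C\varepsilon^4+o(1)$ in TV.
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We first replace the rows of $S$ by uniform vectors on the sphere of radius $\sigma$.
For $|s|_2=\sigma$, let $L_s(Z,x)$ be the conditional density, given $Z$, of $Z^\top s+\sqrt{1-\sigma^2}\,N(0,I_n)$ relative to $N(0,I_n)$.
Norms and probabilities below refer to independent standard Gaussian $(Z,x)$.
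By (G4), $L_s=\sum_{j\ge0}L_{s,j}$, where $L_{s,j}$ has Hermite degree $j$ in $x$.
Different degrees are orthogonal, and
\[
\E[L_{s,j}L_{s',j}]=\binom{n+j-1}{j}(s^\top s')^j .
\]
Let $f$ and $f^\circ$ be the averages of $L_s$ over a sparse row and a spherical row.
Both row laws are symmetric and have $\E ss^\top=\sigma^2I/m$, while $L_{s,2}$ is affine in $ss^\top$.
Hence $f=1+g+h$ and $f^\circ=1+g+h^\circ$, with the same term $g$ of degree two and with remainders of degree at least four.
We have $\|g\|_{L^2}^2\le n^2/m$.
Also $\|h^\circ\|_{L^2}\le\|h\|_{L^2}$, since $h^\circ$ is the average of $h$ over rotations of $Z$.

Two independent sparse rows share $B\sim\mathrm{Bin}(b,b/m)$ columns, and $|s^\top s'|\le\kappa^2B\le\sigma^2\le1/2$.
Taylor's formula gives $\sum_{j\ge4}\binom{n+j-1}jy^j\le n^4y^4(1-y)^{-n-4}$ for $0\le y<1$.
By \eqref{eq:sizes} and $b^2\le m$,
\[
\|h\|_{L^2}^2\le n^4\kappa^8\,\E[B^4e^B]\le Cn^4\kappa^8\,\E[e^{2B}-1]\le C\frac{n^4\kappa^8b^2}m\le\frac{C\varepsilon^8}m .
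\]
By (G1) and Markov's inequality, $\P(f<1/2)\le Cn^4/m^2+16\|h\|_{L^2}^2$.
The quantity $(\sqrt f-\sqrt{f^\circ})^2$ is at most $2(f-f^\circ)^2$ when $f\ge1/2$, and it is always at most $|f-f^\circ|$.
The Cauchy--Schwarz inequality now gives
\[
\E(\sqrt f-\sqrt{f^\circ})^2\le C(\varepsilon^8/m+n^4/m^2).
\]
Given $Z$, the $m$ rows are independent, and squared Hellinger distance is subadditive.
This replacement therefore costs $C\varepsilon^4+o(1)$ in TV.

It remains to pass from spherical to Gaussian rows.
Given $Z$, the vector $Z^\top s$ depends only on an $n$-dimensional projection of $s$.
Multiply that projection by $\sqrt m/\sigma$ and call it $y$.
For a Gaussian row, $y$ is standard normal.
For a spherical row, its density is proportional to $(1-|y|_2^2/m)_+^{(m-n-2)/2}$.
The Gaussian logarithmic Sobolev inequality \citep{gross1975} bounds relative entropy by half the relative Fisher information, which here is
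\[
\frac12\E\frac{|y|_2^2\,(n+2-|y|_2^2)^2}{(m-|y|_2^2)^2}\le\frac{Cn^3}{m^2}.
\]
For the inequality, $|y|_2^2/m$ has the $\mathrm{Beta}(\frac n2,\frac{m-n}2)$ law, so $\E|y|_2^{12}\le Cn^6$ and $\E(1-|y|_2^2/m)^{-4}\le C$.
The total relative entropy is at most $Cn^3/m=o(1)$, and Pinsker's inequality finishes the proof.
\end{proof}

The second lemma plays the part that Wishart-to-GOE convergence \citep{jiang2015,bubeck2016} plays for independent entries.
Bounds of this type are due to \citet{nourdin2014}.
We need explicit dependence on the dimension, so we give a proof, using localized integration by parts as in \citet{bally2014}.

\begin{lemma}\label{lem:clt}
Let $\xi$ be a standard Gaussian vector and $F_a=\xi^\top P_a\xi-\tr P_a$ for $1\le a\le J$, with $P_a$ symmetric.
If $\cov(F)=I_J$, then $\mathrm{TV}(F,N(0,I_J))\le CJ^{3/2}\max_a\|P_a\|_\op$, for an absolute constant $C$.
\end{lemma}

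\begin{proof}
For a centered quadratic form $Y$, integration by parts gives $\E[\nabla g\cdot\nabla Y]=2\E[gY]$.
Let $T_{aa'}=\frac12\nabla F_a\cdot\nabla F_{a'}=2\xi^\top P_aP_{a'}\xi$.
Then $\E T=I$ and
\[
\delta^2:=\E|T-I|_2^2\le4J^2\max_a\|P_a\|_\op^2,\qquad
\E\sum_{a,a'}|\nabla T_{aa'}|_2^2=2\delta^2,\qquad \E\sum_a|\nabla F_a|_2^2=2J.
\]
Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$ and standard Gaussian mean $\bar\phi$.
With $\mathsf P_t$ the Ornstein--Uhlenbeck semigroup, put $\psi=\int_0^\infty\nabla\mathsf P_t\phi\,dt$.
Then $\phi(x)-\bar\phi=x\cdot\psi(x)-\operatorname{div}\psi(x)$ and $|\psi|_2\le\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2$.

Let $\chi\in[0,1]$ be a fixed smooth function of $|T-I|_2$, equal to $1$ below $1/4$ and to $0$ above $1/2$.
Put $\Phi=\chi T^{-1}$, with $\Phi=0$ where $\chi=0$.
The chain rule gives
\[
\chi\operatorname{div}\psi(F)=\frac12\sum_{a,a'}\Phi_{aa'}\nabla\{\psi_a(F)\}\cdot\nabla F_{a'}.
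\]
Integrating by parts with $g=\Phi_{aa'}\psi_a(F)$ and $Y=F_{a'}$ yields
\[
\E[\chi\{\phi(F)-\bar\phi\}]=\E[\psi(F)^\top(\chi I-\Phi)F]+\frac12\sum_{a,a'}\E[\psi_a(F)\nabla\Phi_{aa'}\cdot\nabla F_{a'}].
\]
We have $\|\chi I-\Phi\|_\op\le2|T-I|_2$.
For each fixed vector $u$, the map $T\mapsto\Phi u$ is $C|u|_2$-Lipschitz in the Frobenius norm.
By the Cauchy--Schwarz inequality, both terms on the right are at most $C\sqrt J\delta$ in absolute value.
Finally, $\E(1-\chi)\le4\delta$.
Take the supremum over $\phi$.
\end{proof}

\paragraph{Step 1: the two priors.}
On the two sides, set
\begin{equation}\label{eq:model}
2X_t^1=Z_t+O_1(\Xi_t+W_t)+V_t^1,\qquad
2X_t^2=\tilde Z_t+O_2(\Xi'_t-W'_t)+V_t^2 .
\end{equation}
The three pairs of summands, together with their random parameters, are mutually independent.
They are defined as follows.

\emph{Signal.}
Let $Z_t,Z'_t$ be independent white noises in $\R^m$.
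Under the null prior, $\tilde Z_t=Z'_t$.
Under the alternative prior, $\tilde Z_t=SZ_t+\sqrt{1-\sigma^2}Z'_t$, with $S$ sparse.

\emph{Delay lines.}
A line of length $\ell$ is $(\epsilon_t,\ldots,\epsilon_{t-\ell+1})$, for a scalar white noise $\epsilon$.
Let $\Xi_t\in\R^m$ stack independent lines: $r$ of length $n$, $r$ of length $2n$, and $m-3rn$ of length $1$.
Let $W_t$ be an independent white noise in $\R^m$.
The pair $(\Xi',W')$ has the same law as $(\Xi,W)$.
It equals $(\Xi,W)$ on the coordinates of the lines of length $\ell$, and it is independent of $(\Xi,W)$ on the other coordinates.
We take $\ell=n$ under the null prior and $\ell=2n$ under the alternative prior.
The matrices $O_1,O_2$ are independent Haar orthogonal matrices.

\emph{Mask.}
For $c=1,2$, let $\zeta_0^c,\ldots,\zeta_{n-1}^c$ be independent centered Gaussian variables with $\var(\zeta_k^c)=rn(1+\one{k=0})$.
Under the null prior, $\zeta^1=\zeta^2$.
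Under the alternative prior, $\zeta^1$ and $\zeta^2$ are independent.
Set $\vartheta^c=\zeta^c/m$ if $|\zeta^c|_\infty\le n\sqrt m$, which has probability $1-o(1)$, and set $\vartheta^c=0$ otherwise.
Thus $|\vartheta^c|_\infty\le n/\sqrt m\le n^{-3}$ for large $n$.
Given these parameters, all coordinates of $V^1,V^2$ are independent.
Each coordinate of $V^c$ is a copy of
\[
\Big(1+\vartheta_0^c-2\sum_{k=1}^{n-1}|\vartheta_k^c|\Big)^{1/2}\eta_{0,t}
+\sum_{k=1}^{n-1}|\vartheta_k^c|^{1/2}\big\{\eta_{k,t}+\operatorname{sgn}(\vartheta_k^c)\eta_{k,t-k}\big\},
\]
for independent white noises $\eta_k$.
Its autocovariance is $\one{k=0}+\vartheta_{|k|}^c$ for $|k|<n$.

Given the parameters $(S,O_1,O_2,\zeta^1,\zeta^2)$, formula \eqref{eq:model} defines a Gaussian linear process.

\paragraph{Step 2: membership in the classes.}
For $1\le l<2n$, a row of $2A_l$ has squared norm at most $n^{-3}$ plus the sum of squares of $2r$ entries in a row of $O_c$.
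The latter exceeds $8r/m$ with probability at most $\P(\chi^2_{2r}>4r)+\P(\chi_m^2<m/2)\le2e^{-r/C}$.
Since $r\ge\sqrt m$, a union bound applies.
With probability $1-o(1)$, all rows of these $A_l$ have squared norm at most
\[
\tfrac14(n^{-3}+16\varepsilon^2n^{-2\beta})\le(2n)^{-2\beta}\le l^{-2\beta}.
\]
Later coefficients vanish, and the rows of $A_0$ have norm at most $1+o(1)$.

At lag zero, the cross-covariance of $\Xi,\Xi'$ cancels that of $W,-W'$.
Under the null prior, $\Sigma$ is therefore diagonal with entries $1+o(1)$.
Under the alternative prior, $\Sigma=I+\Delta$ on the two sides, where
\[
4\Delta=\begin{pmatrix}\vartheta_0^1I&S^\top\\ S&SS^\top-\sigma^2I+\vartheta_0^2I\end{pmatrix}.
\]
Each column of $S$ has $\mathrm{Bin}(m,b/m)$ nonzero entries.
By a Chernoff bound, all these counts are at most $2b+2\log m$ with probability at least $1-1/m$.
Since $\log m\le\sqrt n$, \eqref{eq:sizes} then bounds the absolute column sums of $S$ by $4\varepsilon$.
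Its absolute row sums are at most $\varepsilon$.
It follows that $\|\Delta\|_1\le1/4$ and $|\Delta|_\infty\le\kappa/4$ for large $n$.
The Neumann series gives $\|\Omega\|_1\le4/3$ and $|\Omega-I+\Delta|_\infty\le\kappa/12$.
Thus $|\Omega_{ij}|\ge\kappa/6$ at each of the $mb$ nonzero entries of $S$.

With probability $1-o(1)$, the null prior therefore gives a null process in $\mathcal P$, and the alternative prior gives a process in $\mathcal A(b/(4s_0),\kappa/6)$.
It remains to compare the two mixture laws of the sample.

\paragraph{Step 3: reduction to Gaussian Gram matrices.}
By Lemma~\ref{lem:dense}, we may take $S$ to have independent $N(0,\sigma^2/m)$ entries, at a cost of $C\varepsilon^4+o(1)$.
Both mixtures are now invariant under separate orthogonal transformations of the two sides.
Their TV distance equals that between the laws of the maximal invariant
\[
G=(G_{st}^c)_{c\in\{1,2\},\,1\le s\le t\le n},\qquad G_{st}^c=4(X_s^c)^\top X_t^c .
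\]
Condition on the parameters, and assume $\|S\|_\op\le1$, which has probability $1-o(1)$.
The covariance matrix of the whole sample in \eqref{eq:model} lies between $I/2$ and $CnI$.
The lower bound comes from the mask, and the upper bound from $\|\Sigma\|_\op\le C$.

A linear combination of the coordinates of $G$ is a quadratic form in the sample with matrix $P=(P_1\otimes I_m)\oplus(P_2\otimes I_m)$, for symmetric $P_1,P_2$.
Its variance is at least $|P|_2^2/2$, and $\|P\|_\op\le|P|_2/\sqrt m$.
Hence $\cov(G)\succeq(m/4)I$.
Moreover, each combination of unit variance is a form in a standard Gaussian vector with operator norm at most $Cn/\sqrt m$.
Apply Lemma~\ref{lem:clt} with $J=n(n+1)$.
The conditional law of $G$ is within $Cn^4/\sqrt m=o(1)$ of the Gaussian law with the same mean and covariance.

\paragraph{Step 4: matching the moments.}
Let $C_k^{cc'}=4\cov(X_{t+k}^c,X_t^{c'})$, given the parameters, and put $\varphi^{cc'}(k,k')=\langle C_k^{cc'},C_{k'}^{cc'}\rangle$.
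By Isserlis' formula,
\begin{equation}\label{eq:gram}
\E G_{st}^c=\tr C_{s-t}^{cc},\qquad
\cov(G_{st}^c,G_{s't'}^{c'})=\varphi^{cc'}(s-s',t-t')+\varphi^{cc'}(s-t',t-s').
\end{equation}
Let $J_k=\cov(\Xi_{t+k},\Xi_t)$ and $N_k=\cov(\Xi_{t+k},\Xi'_t)$.
These are zero--one shift matrices.
For $|k|,|k'|<n$,
\[
\tr J_k=m\one{k=0},\qquad |J_k|_2^2\le m,\qquad \langle N_k,N_{k'}\rangle=r(\ell-|k|)\one{k=k'}.
\]
Put $\Upsilon=SS^\top-\sigma^2I$ under the alternative prior, and $S=\Upsilon=0$ under the null prior.
Then
\begin{align*}
C_k^{cc}&=3I\one{k=0}+O_cJ_kO_c^\top+\vartheta_{|k|}^cI+\Upsilon\one{c=2,\,k=0},\\
C_k^{12}&=O_1N_kO_2^\top\one{k\ne0}+S^\top\one{k=0}.
\end{align*}
We compare $\varphi$ with deterministic values $\bar\varphi$.
Let $\bar\varphi^{cc}$ be the value of $\varphi^{cc}$ at $\vartheta^c=0$ and $\Upsilon=0$.
It does not depend on $O_c$ or on the prior.
Let
\[
\bar\varphi^{12}(k,k')=\bar\varphi^{21}(k,k')=\one{k=k'}\times
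\begin{cases}
r(n-|k|)\one{k\ne0},&\text{null prior},\\
r(n-|k|)\one{k\ne0}+rn,&\text{alternative prior}.
\end{cases}
\]
Let $\mathcal C_0$ and $\mathcal C_1$ be the matrices obtained by using these values in \eqref{eq:gram}, for the null and the alternative prior respectively.

For a fixed matrix $P$ with $|P|_2^2\le m$, both $\langle S,P\rangle$ and $\langle\Upsilon,P\rangle$ have mean zero and variance at most $2$.
Only $O(n)$ such quantities enter $\varphi$, including $\tr\Upsilon$.
Conditioning on $O_1,O_2$, Chebyshev's inequality shows that all are at most $n$ in absolute value with probability $1-o(1)$.
Under the alternative prior, it follows that $|S|_2^2=m\sigma^2+\tr\Upsilon=rn+O(n)$.
Together with $|\vartheta^c|_\infty\le n/\sqrt m$, this gives
\[
|\varphi^{cc'}(k,k')-\bar\varphi^{cc'}(k,k')|\le Cn\sqrt m+|\Upsilon|_2^2\,\one{c=c'=2,\ k=k'=0}.
\]
The first error affects $O(n^4)$ entries of the covariance matrix, and the second affects $O(n^2)$.
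Hence the conditional covariance of $G/\sqrt m$ differs from $\mathcal C_0/m$ or $\mathcal C_1/m$, in Frobenius norm, by at most
\[
Cn^3/\sqrt m+Cn|\Upsilon|_2^2/m .
\]
This tends to zero in probability, because $\E|\Upsilon|_2^2\le(m+1)\sigma^4$ and $n\sigma^4\le n^{3-4\beta}$.
In particular, $\mathcal C_0,\mathcal C_1\succeq(m/8)I$ for large $n$.
With probability $1-o(1)$, the conditional mean of $G$ is within $n^{3/2}=o(\sqrt m)$, in Euclidean norm, of
\[
\mu(\zeta)=\big(4m\one{s=t}+\zeta_{|s-t|}^c\big)_{c,s,t}.
\]
Consider Gaussian laws whose covariances are at least $I/8$.
By Pinsker's inequality, their TV distance is at most a constant times the sum of the Euclidean distance of the means and the Frobenius distance of the covariances.
Averaging over the parameters, the two laws of $G$ are thus within $o(1)$ of the laws of
\begin{equation}\label{eq:limits}
\mu(\zeta)+N(0,\mathcal C_0)\quad\text{with }\zeta^1=\zeta^2,\qquad
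\mu(\zeta)+N(0,\mathcal C_1)\quad\text{with }\zeta^1,\zeta^2\text{ independent},
\end{equation}
where the added noise is independent of $\zeta$.

Both laws in \eqref{eq:limits} are Gaussian.
They have the same mean and the same covariance within each side.
Between the sides, $\mathcal C_1-\mathcal C_0$ has entries
\[
rn\big(\one{s-t=s'-t'}+\one{s-t=t'-s'}\big)=\cov(\zeta_{|s-t|}^1,\zeta_{|s'-t'|}^1).
\]
This is exactly the cross-covariance that the common mask adds under the null prior.
The two laws in \eqref{eq:limits} are therefore equal.

The original mixtures are within $C\varepsilon^4+o(1)$ in TV.
By Step 2, every test has total error at least $1-C\varepsilon^4-o(1)$.
This exceeds $\alpha$ if $\varepsilon$ is small enough and $n$ is large.
The proposition follows with $c=\varepsilon/6$. \qed

\subsection{Proof of Theorems~\ref{thm:lq} and~\ref{thm:edges} and Corollary~\ref{cor:edges}}\label{app:main}

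\paragraph{Upper bounds.}
By Proposition~\ref{prop:upper} and Markov's inequality, the test $\one{\hat U_q>L\bar r_q^{\,q}}$ has type I error at most $C_1^2/L^2$.
Suppose that $|R|_q\ge L'\bar r_q$, where $L'\ge1$ and $(L')^q\ge2L$.
Acceptance then implies $|\hat U_q-|R|_q^q|\ge|R|_q^q/2$, which has probability at most $(2^qC_1/L')^2$.
Choose $L$ and then $L'$ so that both errors are at most $\alpha/4$.
Since $|R|_q\ge M^{-s_0-1}D_q$, we obtain $\rho_q^*\le C\bar r_q$.
On $\mathcal A(d,\kappa)$ we have $D_q\ge(pd)^{1/q}\kappa$, so
\[
\kappa^*(d)\le C\bar r_q\,(pd)^{-1/q}.
\]
This gives the upper bounds in Corollary~\ref{cor:edges}, as $\gamma=1/q$ when $\beta=\beta_q$.
In the setting of Theorem~\ref{thm:edges}, $\bar r_2=p^{1/2}n^{1/2-\beta}$ and $\bar r_4=p^{1/4}n^{-1/2}$.
The test that rejects when either statistic rejects has total error at most $3\alpha/4$, and it attains the smaller of the two bounds.

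\paragraph{Lower bounds.}
On the class in Proposition~\ref{prop:factor}, $D_q\ge cp^{1/q}n^{-1/2}b^{1/q-\gamma}$.
Take $b=1$ if $\beta\ge\beta_q$.
Otherwise take $b=\lfloor\frac p{2s_0}\wedge n^\theta\rfloor\ge K/(4s_0)$.
This proves $\rho_q^*\ge cr_q$.

Finally, let $1\le d\le K/(10s_0^2)$ and $b=\lceil4s_0d\rceil$.
Then $b\le5s_0d\le K/(2s_0)$ and $\mathcal A(b/(4s_0),\kappa)\subseteq\mathcal A(d,\kappa)$.
Proposition~\ref{prop:factor} gives the lower bound in Corollary~\ref{cor:edges}, and Proposition~\ref{prop:delay} gives the lower bound in Theorem~\ref{thm:edges}. \qed

\end{document}
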